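\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AB}{\mathbb{A}}
\newcommand{\KB}{\mathbb{K}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ad}{\operatorname{ad}}
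\newcommand{\re}{\operatorname{Re}}
\newcommand{\reg}{\mathrm{reg}}

\begin{document}

\title{Blow-up of the control set along analytic families of linear control systems on nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Lie algebra rank condition, a linear control system on a nilpotent Lie group has a unique control set with nonempty interior if its drift is regular, and may have none otherwise. We determine what becomes of this set when the drift degenerates analytically. Its volume is finite exactly when the drift is hyperbolic. For every family of systems that is analytic at $\ep=0$, and is hyperbolic and satisfies the rank condition for $\ep>0$, we prove that the volume is asymptotic to $c\,\ep^{-q}$, where $c>0$ and $q$ is a rational number given by an algebraic formula. Moreover, after polynomial changes of coordinates, the control sets converge to a product of compact sets, one for each time scale of the family. If the rank condition also holds at $\ep=0$, then $q$ depends only on the drifts.
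\end{abstract}

{\small {\bf Keywords:} Linear control systems, control sets, nilpotent Lie groups, averaging}

{\small {\bf Mathematics Subject Classification (2020):} 22E25, 93B03, 93C05, 93C70}

\section{Introduction}

The control sets of a system are its maximal regions of approximate controllability. For a linear control system on a nilpotent Lie group, Da Silva and Rojas \cite{DR} proved that the Lie algebra rank condition gives exactly one control set with nonempty interior when the drift is regular, that is, when its derivation is invertible. They also found a system on the Heisenberg group, with singular drift, that satisfies the rank condition and whose control sets are all single points. That drift is a limit of regular ones. Thus there are families of systems having a control set $D_\ep$ with nonempty interior for $\ep\neq0$, and none for $\ep=0$. What becomes of $D_\ep$ as $\ep\to0$?

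The work that followed \cite{DR} studies one system at a time. It extends the theorem to solvable groups \cite{DS1}, classifies the control sets of singular systems on the Heisenberg group \cite{DDR}, and characterizes boundedness \cite{DS2}. The closest asymptotic results that we know concern reachable sets. On $\R^n$, their limit shapes for large times were found by Ovseevich \cite{Ov}, and singular perturbations with two time scales were studied by Dontchev and Veliov \cite{DV} and by Goncharova and Ovseevich \cite{GO}. On groups of polynomial growth, in the absence of a drift, the shape and volume of large balls were determined by Pansu \cite{Pa} and Breuillard \cite{Br}. In our problem the sets need not be convex, there may be any number of time scales, and the bracket couples the different scales.

We answer the question for all analytic families whose control sets have finite volume for $\ep>0$. Finite volume is equivalent to the drift being hyperbolic, that is, having no eigenvalue on the imaginary axis. The rank condition is assumed for $\ep>0$, and nothing is assumed about the system at $\ep=0$. Theorem \ref{main} gives a rational number $q$ and polynomial diffeomorphisms $\Psi_\ep$ such that
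$$\Psi_\ep(D_\ep)\longrightarrow K_0\times\cdots\times K_r,\qquad \vol(D_\ep)\sim\vol(K_0\times\cdots\times K_r)\,\ep^{-q}.$$
The compact set $K_k$ comes from an auxiliary linear control system that governs the $k$-th time scale. The group of each auxiliary system is a contraction of the neutral subgroup of the previous one, and its control range is obtained by averaging.

If the rank condition persists at $\ep=0$, then $q$ is independent of the control vectors and of the control range, and it is positive whenever the limit drift is not hyperbolic. So the control set does not shrink away at the example of \cite{DR}: its volume tends to infinity. For one line of drifts through that example, it becomes a box with volume of order $\ep^{-7/2}$ on one side, and a Carnot--Carath\'eodory ball with volume of order $|\ep|^{-5}$ on the other.

The proof starts from the description of the control set by periodic points in \cite{DR}. Time scales are separated as in Kato's reduction process \cite{Ka}; algebra over the ring of analytic germs was used for this purpose on $\R^n$ in \cite{LWV}. Replacing fast motions by the set of their averages is the method of Gaitsgory \cite{Ga}, iterated in \cite{GN}. The main point here is that one can rescale the group so that the averaged system is again a linear control system satisfying the rank condition. This keeps the limit from collapsing at any stage.

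Section 2 describes the control set through bounded trajectories. Section 3 contains the averaging result, the change of time scale and the main theorem. Section 4 works out two families on the Heisenberg group.

\subsection*{Notations}

We write $\vol$ for Lebesgue measure, $d_H$ for the Hausdorff distance, and $f\sim g$ for $f/g\to1$. The constant $C$ may change from line to line. For a compact convex set $\Delta$, the set $\UC_\Delta:=L^\infty(\R,\Delta)$ carries the weak* topology, in which it is compact and metrizable. For a bounded measurable function $w$ on $\R$, put
$$\|w\|_\flat:=\sup\Big\{\Big|\int_a^bw\Big|;\ 0\le b-a\le1\Big\}.$$
If $g$ is a bounded Lipschitz matrix function and $T\geq1$, integration by parts and a change of variable give
\begin{equation}\label{flat}
\|gw\|_\flat\le(\|g\|_\infty+\|\dot g\|_\infty)\|w\|_\flat,\qquad \|w(T\,\cdot)\|_\flat\le2\|w\|_\flat.
\end{equation}
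We use Brouwer's theorem in the following form: if a continuous map from a closed ball of radius $2\delta$ in $\R^n$ to $\R^n$ moves no point by more than $\delta$, then its image contains the concentric ball of radius $\delta$.

\section{Background}

\subsection{Linear vector fields}

A connected nilpotent Lie group with a regular linear vector field is simply connected \cite[Proposition 2.3]{DR}. We therefore identify the group $N$ with its Lie algebra $\fn$, of dimension $n$, endowed with the product $x*y=x+y+\frac12[x,y]+\cdots$. Haar measure is Lebesgue measure, and the {\bf linear} vector fields are the maps $x\mapsto Ax$ with $A$ a derivation. The right-invariant field with value $w$ at the origin is
$$x\mapsto J(x)^{-1}w,\qquad J(x):=\sum_{k\geq0}\frac{(\ad x)^k}{(k+1)!}.$$
Write $\fn=\fn^-\oplus\fn^0\oplus\fn^+$ according to the sign of the real parts of the eigenvalues of $A$. The subspaces $\fn^\pm$, $\fn^0$ and $\fn^0\oplus\fn^\pm$ are subalgebras. We call $A$ {\bf regular} if $\det A\ne0$, and {\bf hyperbolic} if $\fn^0=0$.

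Let $C^1=\fn$, $C^{k+1}=[\fn,C^k]$ be the lower central series. A polynomial map $f$ of a subspace $V\subset\fn$ into itself is {\bf triangular} if
$$f(x+y)\equiv f(x)+y \pmod{C^{k+1}}\qquad\mbox{for all }k\geq1,\ x\in V,\ y\in V\cap C^k.$$
Such a map has Jacobian $1$. It is bijective with triangular inverse, since $n$ iterations of $x\mapsto x+z-f(x)$, from any starting point, give the unique solution of $f(x)=z$.

A {\bf splitting} is an $A$-invariant decomposition $\fn=\fm\oplus\fc$ such that $\fc$ is a subalgebra and no eigenvalue of $A|_\fm$ lies on the imaginary axis or in the spectrum of $A|_\fc$. The {\bf standard splitting} is $\fm=\fn^-\oplus\fn^+$, $\fc=\fn^0$. Spectral projections are polynomials in $A$, so they preserve each $C^k$. Hence the maps
\begin{equation}\label{products}
\xi+c\mapsto\xi*c\quad(\xi\in\fm,\ c\in\fc)\qquad\mbox{and}\qquad x^-+x^0+x^+\mapsto x^-*x^0*x^+
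\end{equation}
are triangular.

For an input $w\in L^\infty(\R,\fn)$, consider the equation
\begin{equation}\label{eq}
\dot x=Ax+J(x)^{-1}w(t).
\end{equation}
Its solutions satisfy $\phi(t,x,w)=\phi(t,0,w)*\rme^{tA}x$. The expression $\nabla x:=J(x)(\dot x-Ax)$ obeys the product rule $\nabla(x*y)=\nabla x+\rme^{\ad x}\nabla y$. Given a splitting and $\xi\in\fm$, define a linear map of $\fn$ by
$$L_\xi(\zeta+c):=J(\xi)\zeta+\rme^{\ad\xi}c,\qquad\zeta\in\fm,\ c\in\fc.$$
Since $I-L_\xi$ maps $C^k$ into $C^{k+1}$, we have $L_\xi^{-1}=\sum_{j<n}(I-L_\xi)^j$. Let $P(\xi)$ and $Q(\xi)$ be the components of $L_\xi^{-1}$ in $\fm$ and $\fc$. They are polynomial in $\xi$ and in the structure constants, and modulo $C^{k+1}$ their values depend only on $\xi$ modulo $C^k$. By the product rule, in the coordinates $x=\xi*c$ equation (\ref{eq}) reads
\begin{equation}\label{split}
\dot\xi=A\xi+P(\xi)w,\qquad \dot c=Ac+J(c)^{-1}Q(\xi)w.
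\end{equation}

\begin{lemma}\label{bounded}
For each input $w$, the first equation in (\ref{split}) has a unique solution $\xi_w$ that is bounded on $\R$. Put $W_w:=Q(\xi_w)w$. For inputs in a fixed bounded subset of $L^\infty$, the following hold.
\begin{enumerate}
\item The functions $\xi_w$, $\dot\xi_w$ and $W_w$ are uniformly bounded, and for some $\alpha>0$,
\begin{equation}\label{memory}
|\xi_w(t)-\xi_v(t)|\le C\int_\R\rme^{-\alpha|t-\tau|}|w(\tau)-v(\tau)|\,d\tau.
\end{equation}
\item The map $w\mapsto\xi_w(0)$ is weak* continuous.
\item Let the bracket and $A$ depend continuously on $s\geq0$, with $\fm\oplus\fc$ a splitting for each $s$. Then the bounds in item 1 are uniform for small $s$. If $s_i\to0$ and $\|w_i-v_i\|_\flat\to0$, then
$$\|\xi^{s_i}_{w_i}-\xi^0_{v_i}\|_\infty\to0\qquad\mbox{and}\qquad\|W^{s_i}_{w_i}-W^0_{v_i}\|_\flat\to0.$$
\end{enumerate}
\end{lemma}

\begin{proof}
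Let $p^-$ and $p^+$ be the stable and unstable projections of $A|_\fm$. Put $\mathcal G(t)=\rme^{tA}p^-$ for $t>0$ and $\mathcal G(t)=-\rme^{tA}p^+$ for $t<0$. Then $|\mathcal G(t)|\le C\rme^{-2\alpha|t|}$ for some $\alpha>0$, uniformly under small perturbations of $A|_\fm$. The bounded solutions are the bounded fixed points of
$$\xi\longmapsto\int_\R\mathcal G(\,\cdot-\tau)P(\xi(\tau))w(\tau)\,d\tau.$$
If two functions agree modulo $C^k$, their images agree modulo $C^{k+1}$. Hence there is a unique fixed point, namely the $n$-th iterate of $0$. Induction over these $n$ iterations gives item 1 and its uniformity, because the convolution of $\rme^{-2\alpha|t|}$ with $\rme^{-\alpha|t|}$ is at most $C\rme^{-\alpha|t|}$.

Let $s_i\to0$ and $w_i\to w$ weak*. The functions $\xi^{s_i}_{w_i}$ are uniformly bounded and uniformly Lipschitz. The equation is affine in the input, so each locally uniform limit of a subsequence is a bounded solution for $s=0$ and the input $w$. Therefore $\xi^{s_i}_{w_i}(0)\to\xi^0_w(0)$. For a constant family this is item 2.

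If the first limit in item 3 failed, we could shift time and pass to a subsequence so that $|\xi^{s_i}_{w_i}(0)-\xi^0_{v_i}(0)|$ stays away from zero while $w_i$ and $v_i$ converge weak*. Their limits coincide, which contradicts the previous paragraph. The second limit follows from the first one and (\ref{flat}).
\end{proof}

By uniqueness, $w\mapsto\xi_w$ and $w\mapsto W_w$ commute with time shifts. By (\ref{memory}), on each bounded set of inputs there is a constant $C_0$ such that
\begin{equation}\label{local}
\|W_w-W_v\|_{L^1}\le C_0\|w-v\|_{L^1},\qquad\int_a^b|W_w-W_v|\le C_0\ \mbox{ if }w=v\mbox{ on }[a,b].
\end{equation}

\subsection{Linear control systems}

A {\bf linear control system (LCS)} $\Sigma=(\fn,A,\Delta)$ is equation (\ref{eq}) with inputs taking values in a compact convex set $\Delta\subset\fn$ that contains $0$. It satisfies the {\bf Lie algebra rank condition (LARC)} if no proper $A$-invariant subalgebra contains $\Delta$. The systems of \cite{DR} are those with
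\begin{equation}\label{range}
\Delta=\Big\{\sum_{j=1}^mu_jY^j;\ u\in\Omega\Big\},\qquad\Omega\subset\R^m\mbox{ compact and convex},\quad0\in\inner\Omega.
\end{equation}
For our auxiliary systems, $0$ may lie on the relative boundary of $\Delta$.

As in \cite{DR}, control sets and the set $\OC_S^+(x)$ of points reachable from $x$ at time $S$ are defined with piecewise constant inputs. Thus a {\bf control set} is a maximal set in which one can stay for all positive times from each of its points, and in which every point is approximately reachable from every other.

Under the LARC, Krener's theorem \cite{Kr} gives $n$ constant inputs and arbitrarily small positive durations at which the endpoint of the concatenated trajectory from $0$ is a local diffeomorphism of the durations. Since one can first wait at the origin, we obtain:
\begin{quote}
(K) For each $t>0$, the map $u\in\UC_\Delta\mapsto\phi(t,0,u)$ has a continuous right inverse on some nonempty open set $V_t\subset\fn$.
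\end{quote}

\begin{definition}
The {\bf core} of $\Sigma$ is the compact set $K:=\{\xi_u(0);\ u\in\UC_\Delta\}\subset\fm$, taken with respect to the standard splitting. We denote by $K^\reg$ the set of points having a neighborhood in $\fm$ on which $u\mapsto\xi_u(0)$ has a continuous right inverse.
\end{definition}

In other words, $K$ is the union of the bounded trajectories of the system induced on the coset space $N/\exp\fn^0$. If $\fm=0$, it is a point, to which we give volume $1$.

\begin{lemma}\label{core}
Under the LARC, $K^\reg$ is open in $\fm$ and dense in $K$, and $\vol(K\setminus K^\reg)=0$. In particular, $\vol(K)>0$.
\end{lemma}

\begin{proof}
Openness is clear. Use the splittings $\fn^\mp\oplus(\fn^0\oplus\fn^\pm)$ to define $\pi^\mp:\fn\to\fn^\mp$ by $x\in\pi^\mp(x)*(\fn^0\oplus\fn^\pm)$. The map $\pi^-+\pi^+$ is triangular on $\fm$. The curves $\xi^\mp_u:=\pi^\mp(\xi_u)$ are the bounded solutions for these two splittings. The iteration in Lemma \ref{bounded} shows that $\xi_u^-(0)$ depends only on $u|_{(-\infty,0)}$, and $\xi_u^+(0)$ only on $u|_{(0,\infty)}$. Hence $\pi^-+\pi^+$ maps $K$ onto $K^-\times K^+$, where $K^\mp:=\{\xi_u^\mp(0);\ u\in\UC_\Delta\}$, and right inverses for the two factors can be concatenated. By time reversal, it suffices to prove the corresponding assertion for $K^-$.

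The group acts transitively on $\fn^-$ by the triangular maps $g\cdot a:=\pi^-(g*a)$. For $t>0$,
$$\xi_u^-(0)=\phi(t,0,u(\cdot-t))\cdot\rme^{tA}\xi_u^-(-t).$$
Let $a\in K^-$ and $g\in V_t$. Fix $u$ on $(-\infty,-t)$ so that $\xi^-_u(-t)=a$. The orbit map $g'\mapsto g'\cdot\rme^{tA}a$ is a submersion, so it has a local section through $g$. Composing this section with the right inverse in (K), used on $[-t,0]$, shows that $g\cdot\rme^{tA}a\in(K^-)^\reg$. Thus
$$g\cdot\rme^{tA}K^-\subset(K^-)^\reg,\qquad\vol(g\cdot\rme^{tA}K^-)=\det(\rme^{tA}|_{\fn^-})\vol(K^-).$$
As $t\to0$ we have $g\to0$, and we obtain both density and full measure.
\end{proof}

Let now $\Sigma$ be a regular LCS of the form (\ref{range}) satisfying the LARC, and put $f_S(x):=x*(-\rme^{SA}x)$. This map is a diffeomorphism for $S$ in the set $\mathcal I:=\{S>0;\ \det(I-\rme^{SA})\neq0\}$, whose complement in $(0,\infty)$ is discrete. By \cite[Theorem 3.2]{DR} and Steps 3 and 4 of its proof, $\Sigma$ has a unique control set $D$ with nonempty interior, and
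\begin{equation}\label{DR}
\inner D=\bigcup_{S\in\mathcal I}f_S^{-1}\big(\inner\OC_S^+(0)\big).
\end{equation}
Note that $f_S^{-1}(\OC^+_S(0))$ is the set of points $x$ with $x\in\OC^+_S(x)$. Also, $D\subset\cl(\inner D)$ by accessibility \cite[Chapter 3]{CK}. When $0\in\inner D$, a description of $\cl D$ by bounded orbits as in item 2 below appears in \cite{AD}.

\begin{proposition}\label{finite}
For such a system:
\begin{enumerate}
\item If $A$ is not hyperbolic, then $\vol(\inner D)=\infty$.
\item If $A$ is hyperbolic, then $\cl D=K$ and $\vol(D)=\vol(K)\in(0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. For $y\in C^k$ we have $f_S(x+y)\equiv f_S(x)+(I-\rme^{SA})y$ modulo $C^{k+1}$. So $f_S$ has constant Jacobian $\det(I-\rme^{SA})$, and (\ref{DR}) gives
$$\vol(\inner D)\geq\frac{\vol(\inner\OC_S^+(0))}{|\det(I-\rme^{SA})|},\qquad S\in\mathcal I.$$
The numerator is positive and nondecreasing in $S$. If $i\mu$ is an eigenvalue with $\mu>0$, let $S\to2\pi/\mu$.

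2. Here $\fm=\fn$. Periodic trajectories are bounded, so $\inner D\subset K$ and hence $D\subset K$. By Lemma \ref{core}, it remains to show that $K^\reg\subset\inner D$.

For $u\in\UC_\Delta$, define $u^{[k]}$ by averaging $u$ over consecutive intervals of length $1/k$ in $[-k,k]$ and extending $2k$-periodically. The maps $u\mapsto u^{[k]}$ are continuous and converge uniformly to the identity of $\UC_\Delta$. Let $\sigma$ be a continuous right inverse on a closed ball about $p\in K^\reg$. Then $y\mapsto\xi_{\sigma(y)^{[k]}}(0)$ converges uniformly to the identity. For large $k$ its image contains a neighborhood of $p$, by Brouwer's theorem. The bounded solution for a periodic input is periodic, so this neighborhood lies in $f_{2k}^{-1}(\OC^+_{2k}(0))$. By (\ref{DR}), $p\in\inner D$.
\end{proof}

\section{Control sets of analytic families of LCSs}

We first find the inputs that a fixed system can transmit, on average, to its neutral subgroup. We then use them to pass from one time scale of a family to the next.

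\subsection{Averaging}

Let $\Sigma=(\fn,A,\Delta)$ satisfy the LARC, and take the standard splitting. Let $E$ be the semisimple part of $A|_\fc$. It is a derivation of $\fc$, and we fix an inner product for which it is skew-symmetric. For a bounded input $u$, put
$$F_u(t):=\rme^{-tE}W_u(t),\qquad F_u^T(\tau):=F_u(T\tau).$$
Put also
$$\Gamma_S:=\Big\{\int_0^SF_u;\ u\in\UC_\Delta\Big\},\qquad\ff:=[\fc,\fc]+(A-E)\fc.$$

\begin{proposition}\label{averaging}
As $S\to\infty$, the sets $\Gamma_S/S$ converge to a compact convex set $\Gamma\ni0$, and
\begin{equation}\label{span}
\operatorname{span}\Gamma+\ff=\fc.
\end{equation}
Moreover, for each linear map $B$ of $\fc$, the following hold as $T\to\infty$.
\begin{enumerate}
\item The $\|\cdot\|_\flat$-distance from $BF_u^T$ to $\UC_{B\Gamma}$ tends to zero, uniformly in $u\in\UC_\Delta$.
\item There are continuous maps $\RC_T:\UC_{B\Gamma}\to\UC_\Delta$ with $\|BF^T_{\RC_Tw}-w\|_\flat\to0$, uniformly in $w$.
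\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1:} The limit $\Gamma$ exists and is invariant under $\rme^{tE}$.

The integrals of the functions $F_u$ over $[a,a+S]$ form the set $\rme^{-aE}\Gamma_S$. By concatenation and (\ref{local}),
\begin{equation}\label{additive}
d_H\Big(\Gamma_{kL},\sum_{j=0}^{k-1}\rme^{-jLE}\Gamma_L\Big)\le kC_0.
\end{equation}
Let $h_S$ be the support function of $\Gamma_S$, and let $|p|=1$. The Ces\`aro means of $j\mapsto h_L(\rme^{jLE}p)$ converge, because the powers of $\rme^{LE}$ are equidistributed in their closure. Since $h_S(p)$ is Lipschitz in $S$, (\ref{additive}) shows that the upper and lower limits of $h_S(p)/S$ differ by at most $2C_0/L$. As $L$ is arbitrary, $h_S(p)/S$ converges. Thus the convex hulls of $\Gamma_S/S$ converge to a compact convex set $\Gamma$. It contains $0$ because $F_0=0$.

By the Shapley--Folkman theorem \cite[Section 3.1]{Sc}, a sum of subsets of $\R^n$ of diameter at most $\delta$ is within $n\delta$ of its convex hull. Hence $\Gamma_{kL}$ is within $2kC_0+CL$ of its convex hull. Taking $k=\lceil\sqrt S\rceil$ and $L=S/k$ gives
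$$\beta(S):=d_H(\Gamma_S/S,\Gamma)\to0.$$
Invariance follows from $d_H(\rme^{-aE}\Gamma_S,\Gamma_S)\le C|a|$. Consequently, the means of the $F_u$ over any given interval of length $S$ form a set at distance $\beta(S)$ from $\Gamma$.

\medskip
{\bf Step 2:} Equality (\ref{span}) holds.

Let $p\in\fc$ be a unit vector orthogonal to $\ff$. We must show that $p$ is not orthogonal to $\Gamma$. Suppose that $u\in\UC_\Delta$ vanishes outside $[0,1]$. Then so does $W_u$, and boundedness of $\xi_u$ forces $\xi_u(0)\in\fn^+$ and $\xi_u(1)\in\fn^-$. Let $c$ solve the second equation in (\ref{split}) with $\xi=\xi_u$ and $c(0)=0$. Then
$$\phi(1,0,u)=\xi_u(1)*c(1)*(-\rme^A\xi_u(0)),$$
so $c(1)$ is the middle factor of $\phi(1,0,u)$ in the second decomposition of (\ref{products}). By (K), the possible values of $c(1)$ contain an open subset of $\fc$.

The subspace $\ff$ is $E$-invariant, and $\dot c\equiv Ec+W_u$ modulo $\ff$. Hence $\ell:=\int_0^1F_u$ satisfies $\langle p,\ell\rangle=\langle p,\rme^{-E}c(1)\rangle$. We can therefore choose $u$ with $a:=\langle p,\ell\rangle\ne0$. After changing the sign of $p$, we may assume $a>0$.

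By almost periodicity, the times $t$ with $\langle p,\rme^{-tE}\ell\rangle\geq a/2$ are relatively dense in $\R$. Given $L>1$, choose such times $t_j$, $j\in\Z$, with $L\le t_{j+1}-t_j\le L'$ for some $L'$, and put $v:=\sum_ju(\cdot-t_j)\in\UC_\Delta$. The function $F_v$ vanishes outside the intervals $[t_j,t_j+1]$, and by (\ref{memory}),
$$\Big|\int_{t_j}^{t_j+1}F_v-\rme^{-t_jE}\ell\Big|\le C\rme^{-\alpha L}.$$
For large $L$ this is at most $a/4$, and then $\lim_S h_S(p)/S\geq a/(4L')>0$.

\medskip
{\bf Step 3:} Item 1 holds.

Cut $\R$ into intervals of length $T^{-1/2}$. On each of them, replace $F_u^T$ by the point of $\Gamma$ nearest to its mean. By Step 1, this changes $F_u^T$ by at most $\beta(\sqrt T)+CT^{-1/2}$ in the norm $\|\cdot\|_\flat$. Now apply $B$.

\medskip
{\bf Step 4:} Item 2 holds.

Fix $\theta\in(0,1)$ and $L\geq1$ with $\beta(L)+C_0/L<\theta$. Let $\gamma\in\Gamma$. By Step 1 and (\ref{local}), concatenation gives $v_\gamma\in\UC_\Delta$ such that the mean of $F_{v_\gamma}$ over each interval $[jL,(j+1)L]$ is within $\theta$ of $\gamma$. Hence
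\begin{equation}\label{vgamma}
\Big|\int_a^b(F_{v_\gamma}-\gamma)\Big|\le\theta(b-a)+CL\qquad\mbox{for all }a\le b.
\end{equation}
Choose $\gamma_1,\ldots,\gamma_M\in\Gamma$ and a continuous partition of unity $\chi_1,\ldots,\chi_M$ on $B\Gamma$ such that $|\sum_i\chi_i(y)B\gamma_i-y|\le\theta$ for all $y\in B\Gamma$.

Let $w\in\UC_{B\Gamma}$. For each interval $I=[j\theta,(j+1)\theta]$, let $w_I$ be the mean of $w$ over $I$, and cut $I$ into consecutive intervals $I_1,\ldots,I_M$ of lengths $\theta\chi_i(w_I)$. Define $\RC_Tw:=v_{\gamma_i}$ on $TI_i$. The endpoints of these intervals depend continuously on $w$, so $\RC_T$ is continuous. By (\ref{local}) and (\ref{vgamma}),
$$\Big|\int_I(BF^T_{\RC_Tw}-w)\Big|\le C\theta^2+\frac{CML}{T}.$$
Therefore $\|BF^T_{\RC_Tw}-w\|_\flat\le C\theta+CML/(T\theta)$, with $C$ independent of $\theta$, $T$ and $w$. It remains to let $\theta=\theta(T)$ tend to zero slowly enough.
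\end{proof}

\subsection{Change of time scale}

Let $\AB$ be the ring of real convergent power series in $s$, and $\KB$ its field of fractions. Since $\AB$ is a principal ideal domain, each finitely generated $\AB$-submodule that spans $\KB^n$ has the form $G\AB^n$ with $G\in\mathrm{GL}_n(\KB)$. If this module contains $\AB^n$, then $\det G$ has a pole of order $\dim_\R(G\AB^n/\AB^n)$.

\begin{definition}
An {\bf admissible family} consists of nilpotent brackets $[\cdot,\cdot]_s$ on a fixed vector space, derivations $A_s$ of these brackets, and a compact convex set $\Delta\ni0$, such that:
\begin{itemize}
\item[(i)] the brackets, $A_s$ and the eigenvalues of $A_s$ are analytic at $s=0$;
\item[(ii)] $A_s$ is hyperbolic for small $s>0$;
\item[(iii)] the {\bf limit system}, given by $[\cdot,\cdot]_0$, $A_0$ and $\Delta$, satisfies the LARC.
\end{itemize}
Its {\bf depth} is the largest order of vanishing at $s=0$ of the real part of an eigenvalue.
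\end{definition}

For $s>0$ and a bounded input $w$, let $x_w^s$ be the unique bounded solution of (\ref{eq}). It is given by Lemma \ref{bounded} with $\fc=0$, but the bounds of that lemma need not be uniform in $s$.

Assume that the depth $r$ is positive, and let $\fm$, $\fc$, $E$, $\ff$ and $\Gamma$ be those of the limit system. For an eigenvalue $\mu$ of $A_0$, let $\Pi_\mu(s)$ be the spectral projection of $A_s$ for the eigenvalues that tend to $\mu$. It is analytic in $s$ \cite[Chapter II]{Ka}. After the real analytic change of basis
\begin{equation}\label{basis}
\sum_\mu\Pi_\mu(s)\Pi_\mu(0)=I+O(s),
\end{equation}
we may assume that these projections are constant. Eigenvalues of a derivation add under the bracket. So, for small $s$, the ranges of the $\Pi_\mu$ form a grading for the complexification of $[\cdot,\cdot]_s$. It follows that $\fm\oplus\fc$ is a splitting for every small $s$, and that $E$ is a derivation of $(\fc,[\cdot,\cdot]_s)$ commuting with $A_s$.

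Put $\Lambda:=\fc\otimes\AB$. Let $\widehat\Lambda$ be the smallest $\AB$-submodule of $\fc\otimes\KB$ that contains $s^{-1}\Lambda$ and is stable under the bracket and under the derivation
$$H:=s^{-1}(A_s|_\fc-E).$$
The eigenvalues of $H$ are the analytic functions $(\lambda(s)-\lambda(0))/s$, where $\lambda(s)$ runs over the eigenvalues of $A_s|_\fc$. So its characteristic polynomial has coefficients in $\AB$. By the Cayley--Hamilton theorem and nilpotency, $\widehat\Lambda$ is spanned by the brackets of length at most $n$ of the vectors $s^{-1}H^je_i$, where $j<n$ and $(e_i)$ is a basis of $\fc$. Hence $\widehat\Lambda=G\Lambda$ for an invertible matrix $G=G_s$ over $\KB$. Define on $\fc$
$$[x,y]^\wedge_s:=G_s^{-1}[G_sx,G_sy]_s,\qquad\widehat A_s:=G_s^{-1}HG_s,\qquad B_s:=s^{-1}G_s^{-1}.$$
All three are analytic at $s=0$, by the definition of $\widehat\Lambda$. Finally, put $\widehat\Delta:=B_0\Gamma$.

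\begin{lemma}\label{renorm}
The data $[\cdot,\cdot]_s^\wedge$, $\widehat A_s$, $\widehat\Delta$ form an admissible family of depth $r-1$. Its bounded solutions $\widehat x^{\,s}$ satisfy, for $s>0$,
\begin{equation}\label{recursion}
x_w^s(0)=\xi_w^s(0)*G_s\widehat x^{\,s}_{\widehat w}(0),\qquad\mbox{where}\quad\widehat w(\tau):=B_s\rme^{-\tau E/s}W_w^s(\tau/s).
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $\widehat A_s$ are analytic and have real parts $s^{-1}\re\lambda(s)$. This gives (i), (ii) and the depth.

Reducing the generators of $\widehat\Lambda$ modulo $s\widehat\Lambda$ shows that no proper $\widehat A_0$-invariant subalgebra of $(\fc,[\cdot,\cdot]^\wedge_0)$ contains $B_0\fc$. On the other hand,
$$B_s[x,y]_s=s\,[B_sx,B_sy]_s^\wedge\qquad\mbox{and}\qquad B_s(A_s|_\fc-E)=s\,\widehat A_sB_s.$$
At $s=0$ these identities give $B_0\ff=0$. By (\ref{span}), $\widehat\Delta$ spans $B_0\fc$, which proves (iii).

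Write $x^s_w=\xi*c$. Both factors are bounded, so $\xi=\xi^s_w$. The maps $\rme^{tE}$ are isometric automorphisms commuting with $A_s$. By (\ref{split}), the curve $\tau\mapsto G_s^{-1}\rme^{-\tau E/s}c(\tau/s)$ is therefore a bounded solution for the new family with input $\widehat w$. Evaluating at $\tau=0$ gives (\ref{recursion}).
\end{proof}

Iterating the construction gives admissible families of depths $r,r-1,\ldots,0$. Denote their limit systems by $\Sigma^{(0)},\ldots,\Sigma^{(r)}$. Let $\Delta_k$ be the control range of $\Sigma^{(k)}$, let $\xi^{(k)}_u$ be its bounded solutions for the standard splitting, and let $K_k\subset\fm_k$ be its core. Put
$${\bf K}:=K_0\times\cdots\times K_r\subset\fm_0\times\cdots\times\fm_r.$$
Define $\Psi_s$ to be the identity in depth zero. In positive depth, make the change of basis (\ref{basis}) and put
$$\Psi_s(\xi*G_sy):=(\xi,\widehat\Psi_s(y)),\qquad\xi\in\fm,\ y\in\fc.$$
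By (\ref{products}), $\Psi_s$ is a polynomial diffeomorphism with polynomial inverse and constant Jacobian.

\begin{proposition}\label{induction}
For an admissible family, the maps $X_s(w):=\Psi_s(x_w^s(0))$ have the following properties as $s\to0^+$.
\begin{enumerate}
\item If $s_i\to0^+$, the inputs $w_i,v_i$ are uniformly bounded and $\|w_i-v_i\|_\flat\to0$, then $X_{s_i}(w_i)-X_{s_i}(v_i)\to0$.
\item The distance from $X_s(u)$ to ${\bf K}$ tends to zero, uniformly in $u\in\UC_\Delta$.
\item There are continuous maps $\Theta_s:\UC_{\Delta_0}\times\cdots\times\UC_{\Delta_r}\to\UC_\Delta$ such that, uniformly,
$$X_s(\Theta_s(u_0,\ldots,u_r))\to\big(\xi^{(0)}_{u_0}(0),\ldots,\xi^{(r)}_{u_r}(0)\big).$$
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on the depth. For $r=0$, the assertions follow from Lemma \ref{bounded}, with $\Theta_s$ the identity.

Let $r>0$. The change of basis (\ref{basis}) alters bounded inputs by $O(s)$. In view of item 1, it suffices to prove the three items in the new basis. There, (\ref{recursion}) says that
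$$X_s(w)=\big(\xi^s_w(0),\widehat X_s(\widehat w)\big).$$
Take $s_i,w_i,v_i$ as in item 1. By Lemma \ref{bounded} and (\ref{flat}), the inputs $\widehat w_i$ are uniformly bounded, and
\begin{equation}\label{key}
\xi^{s_i}_{w_i}(0)-\xi^{(0)}_{v_i}(0)\to0,\qquad\big\|\widehat w_i-B_0F^{1/s_i}_{v_i}\big\|_\flat\to0,
\end{equation}
where $F$ refers to the limit system.

1. Apply (\ref{key}) to the pairs $(w_i,v_i)$ and $(v_i,v_i)$. This settles the first component and gives $\|\widehat w_i-\widehat v_i\|_\flat\to0$. Item 1 for $\widehat X_s$ settles the second component.

2. Let $w_i=v_i\in\UC_\Delta$. By (\ref{key}), the first component approaches $K_0$. By (\ref{key}) and Proposition \ref{averaging}, the $\|\cdot\|_\flat$-distance from $\widehat w_i$ to $\UC_{\widehat\Delta}$ tends to zero. Items 1 and 2 for $\widehat X_s$ then show that the second component approaches $K_1\times\cdots\times K_r$.

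3. Put $z:=\widehat\Theta_s(u_1,\ldots,u_r)$ and $v:=\RC_{1/s}z$, where $\RC$ is given by Proposition \ref{averaging} for $B=B_0$. Define $u=\Theta_s(u_0,\ldots,u_r)$ by
$$u(t):=u_0(t)\ \mbox{ if }|t|\le s^{-1/2},\qquad u(t):=v(t)\ \mbox{ otherwise}.$$
This map is continuous. By (\ref{memory}) and the first estimate in (\ref{local}),
$$|\xi^{(0)}_u(0)-\xi^{(0)}_{u_0}(0)|\le C\rme^{-\alpha/\sqrt s},\qquad\|F_u^{1/s}-F_v^{1/s}\|_\flat\le s\|W_u-W_v\|_{L^1}\le C\sqrt s.$$
Together with (\ref{key}) and Proposition \ref{averaging}, this gives $\xi_u^s(0)\to\xi^{(0)}_{u_0}(0)$ and $\|\widehat u-z\|_\flat\to0$, uniformly. Items 1 and 3 for $\widehat X_s$ finish the proof.
\end{proof}

\subsection{The general case}

Fix $\fn$, and fix $\Omega$ as in (\ref{range}). Let the derivations $A_\ep$ and the vectors $Y_\ep^1,\ldots,Y^m_\ep$ be analytic at $\ep=0$, and let $\Sigma_\ep$ be the corresponding LCS. Assume that, for small $\ep>0$, $A_\ep$ is hyperbolic and $\Sigma_\ep$ satisfies the LARC. Let $D_\ep$ be its control set with nonempty interior.

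We now define the exponent. By Puiseux's theorem, there is an integer $d\geq1$ such that the eigenvalues $\lambda$ of $A_\ep$ are analytic in $s=\ep^{1/d}$. Regard $A_\ep$ as a single derivation $A$ of $\fn\otimes\KB$. For $k\geq0$, let $\fn_k\subset\fn\otimes\KB$ be the real form of the sum of the generalized eigenspaces with $\re\lambda=O(s^k)$. Let $E_k$ be the map of $\fn_k$ that acts on each of these eigenspaces as multiplication by the sum of the terms of degree less than $k$ in the Taylor series of $\lambda$. Let $r$ be the last index with $\fn_r\ne0$. Define $\AB$-modules as follows:
\begin{itemize}
\item $\Lambda_0$ is the smallest module that contains $Y^1,\ldots,Y^m$ and is stable under the bracket and $A$;
\item for $1\le k\le r$, $\Lambda_k$ is the smallest module that contains $s^{-1}(\Lambda_{k-1}\cap\fn_k)$ and is stable under the bracket and $s^{-k}(A-E_k)$.
\end{itemize}
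The proof below shows that the dimensions in the following formula are finite:
\begin{equation}\label{q}
q:=\frac1d\left(\sum_{k=1}^r\dim_\R\frac{\Lambda_k}{\Lambda_{k-1}\cap\fn_k}\ -\ \dim_\R\frac{\fn\otimes\AB}{\Lambda_0}\right).
\end{equation}

\begin{theorem}\label{main}
Let $\Sigma_\ep$ be an analytic family of LCSs on a simply connected nilpotent Lie group, as above, that is hyperbolic and satisfies the LARC for small $\ep>0$. Then there are LCSs $\Sigma^{(0)},\ldots,\Sigma^{(r)}$ on nilpotent groups, satisfying the LARC and having cores $K_k\subset\fm_k$, and polynomial diffeomorphisms $\Psi_\ep:\fn\to\fm_0\times\cdots\times\fm_r$, such that as $\ep\to0^+$:
\begin{enumerate}
\item the Jacobian of $\Psi_\ep$ is constant on $\fn$ and, for a suitable normalization of Lebesgue measure on the target, its absolute value is asymptotic to $\ep^q$;
\item $\Psi_\ep(D_\ep)$ converges to ${\bf K}=K_0\times\cdots\times K_r$ in the Hausdorff distance, and the volume of their symmetric difference tends to zero;
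\item $\vol(D_\ep)\sim\vol({\bf K})\,\ep^{-q}$, and $0<\vol({\bf K})<\infty$.
\end{enumerate}
The dimension of $\fm_k$ is the number of eigenvalues of $A_\ep$ whose real part has exact order $\ep^{k/d}$.
\end{theorem}

\begin{proof}
{\bf Step 1:} Reduction to an admissible family.

The module $\Lambda_0\subset\fn\otimes\AB$ is spanned by finitely many iterated brackets of the vectors $A^iY^j$. It has rank $n$ by the LARC for $\ep>0$. Write $\Lambda_0=G(\fn\otimes\AB)$, so that $\det G$ vanishes to order $\dim_\R((\fn\otimes\AB)/\Lambda_0)$. In the coordinates $G_s^{-1}x$, the bracket, the derivation and the control vectors are analytic at $s=0$. Hence the control ranges $\Delta(s)$ converge to a compact convex set $\Delta$, which spans the same space as the limits of the control vectors. Reducing the generators of $\Lambda_0$ modulo $s\Lambda_0$ shows that the limit system satisfies the LARC. We obtain an admissible family of depth $r$, and we put $\Psi_\ep:=\Psi_s\circ G_s^{-1}$.

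\medskip
{\bf Step 2:} The Jacobian.

We claim that the $k$-th family produced by Lemma \ref{renorm} is $\fn_k$, with the derivation $s^{-k}(A-E_k)$, written in a basis of $\Lambda_k$. This holds for $k=0$. If it holds for $k$, the eigenvalues of the limit derivation are the $k$-th Taylor coefficients of the eigenvalues $\lambda$ of $A|_{\fn_k}$. Such a coefficient lies on the imaginary axis exactly when $\re\lambda=O(s^{k+1})$. So, in the notation of Section 3.2,
$$\fc\otimes\KB=\fn_{k+1},\qquad\Lambda=\Lambda_k\cap\fn_{k+1},\qquad H=s^{-k-1}(A-E_{k+1}),$$
and thus $\widehat\Lambda=\Lambda_{k+1}$. This proves the claim and the assertion on $\dim\fm_k$.

Each stage multiplies the Jacobian by a nonzero constant times $s^{\dim(\widehat\Lambda/\Lambda)}(1+O(s))$. With Step 1 and (\ref{q}), this proves item 1.

\medskip
{\bf Step 3:} Every neighborhood of ${\bf K}$ contains $\Psi_\ep(\cl D_\ep)$ for small $\ep$.

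By Proposition \ref{finite}, $\Psi_\ep(\cl D_\ep)=X_s(\UC_{\Delta(s)})$. Each element of $\UC_{\Delta(s)}$ is within $d_H(\Delta(s),\Delta)$ of an element of $\UC_\Delta$ in the supremum norm. The claim follows from items 1 and 2 of Proposition \ref{induction}.

\medskip
{\bf Step 4:} Every $p\in{\bf K}^\reg:=K_0^\reg\times\cdots\times K_r^\reg$ has a neighborhood that lies in $\Psi_\ep(\cl D_\ep)$ for all small $\ep$.

Define $\iota_s:\UC_\Delta\to\UC_{\Delta(s)}$ by replacing an input, on each interval $[js,(j+1)s]$, with the point of $\Delta(s)$ nearest to its mean. This map is continuous, and $\|\iota_su-u\|_\flat\to0$ uniformly. On a closed ball about $p$, choose a continuous right inverse $\sigma$ of the map $(u_k)\mapsto(\xi^{(k)}_{u_k}(0))$. The maps
$$X_s\circ\iota_s\circ\Theta_s\circ\sigma$$
are continuous by Lemma \ref{bounded}. They converge uniformly to the identity by items 1 and 3 of Proposition \ref{induction}. Their values lie in $\Psi_\ep(\cl D_\ep)$, so Brouwer's theorem proves the claim.

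\medskip
By Lemma \ref{core}, ${\bf K}^\reg$ is open in the target, and it is dense and of full measure in ${\bf K}$. By Proposition \ref{finite}, $\cl D_\ep\setminus D_\ep$ has measure zero. Steps 3 and 4 therefore give item 2, and item 3 follows from items 1 and 2.
\end{proof}

When only the drift degenerates, the control vectors and the control range affect the constant but not the exponent.

\begin{corollary}\label{drift}
In Theorem \ref{main}, assume that the LARC also holds at $\ep=0$. Then $q$ depends only on the family $A_\ep$, and
$$q\geq\sum_\lambda\operatorname{ord}_\ep(\re\lambda),$$
where eigenvalues are counted with multiplicity. In particular, $\vol(D_\ep)\to\infty$ if and only if $A_0$ is not hyperbolic.
\end{corollary}

\begin{proof}
Some $n$ generators of $\Lambda_0$ are independent at $s=0$, so $\Lambda_0=\fn\otimes\AB$. Thus (\ref{q}) involves only the drifts. Since $\Lambda_k\supset s^{-1}(\Lambda_{k-1}\cap\fn_k)$, the $k$-th summand is at least $\dim_\KB\fn_k$. Summing over $k$ gives the inequality. If $A_0$ is hyperbolic, then $r=0$ and $q=0$.
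\end{proof}

For a transversal crossing of the imaginary axis, the exponent is the Bass--Guivarc'h growth degree of the neutral subgroup of $A_0$, whatever the perturbation.

\begin{corollary}
In Corollary \ref{drift}, assume further that $A_0$ is semisimple on its neutral subalgebra $\fn^0$, and that all eigenvalues of $A_\ep$ satisfy $|\re\lambda|\geq a\ep$ for some $a>0$ and all small $\ep>0$. Then
$$q=\sum_{j\geq1}\dim C^j(\fn^0).$$
\end{corollary}

\begin{proof}
We may assume $\fn^0\neq0$. The maps $M_\ep:=\sum_\mu\mu\,\Pi_\mu(\ep)$ are semisimple derivations of $\fn$, analytically similar to $M_0$. So the derivative $M'_\ep$ is a derivation in the image of $\ad M_\ep$. Choose a real polynomial $p$ with $\nu p(\nu)=1$ for each nonzero difference $\nu$ of eigenvalues of $M_0$. Then $Z_\ep:=p(\ad M_\ep)M'_\ep$ is a derivation, and $[M_\ep,Z_\ep]=M'_\ep$. The solution of $g'=-Zg$, $g_0=I$, is an analytic family of automorphisms with $g_\ep^{-1}M_\ep g_\ep=M_0$.

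After conjugating by $g_\ep$, the projections $\Pi_\mu$ are constant and the bracket is unchanged. Then $A_\ep|_{\fn^0}=E+\ep H_\ep$ with $H_\ep$ an analytic family of derivations. The assumption on the real parts gives $r=d$. For $1\le k\le d$ we have $\fn_k=\fn^0\otimes\KB$ and $s^{-k}(A-E_k)=s^{d-k}H_\ep$. Derivations preserve the lower central series, so induction on $k$ gives
$$\Lambda_k=\sum_{j\geq1}s^{-kj}\,C^j(\fn^0)\otimes\AB.$$
Each of the $d$ summands in (\ref{q}) therefore equals $\sum_j\dim C^j(\fn^0)$.
\end{proof}

\section{Families of LCSs on the Heisenberg group}

We use the coordinates of \cite{DR}, in which the group is $\R^3$ with the product
$$(x_1,y_1,z_1)*(x_2,y_2,z_2)=\Big(x_1+x_2,\ y_1+y_2,\ z_1+z_2+\tfrac12(x_2y_1-x_1y_2)\Big).$$
The control range is $\Omega=[\rho,\nu]$ with $\rho<0<\nu$. Put $M:=\max\{-\rho,\nu\}$.

\begin{example}{\it A box on one side and a ball on the other.}

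Consider the family
$$\dot x=y,\qquad\dot y=\ep(x+y)+u,\qquad\dot z=\ep z+\tfrac12xu.$$
It satisfies the LARC for all $\ep$ and is hyperbolic for $\ep\neq0$. At $\ep=0$ it is \cite[Example 4.1]{DR}, whose control sets are points. Write $\ep=\pm s^2$. In the variables $(X,Y,Z)=(s^2x,sy,s^3z)$ and the time $\tau=st$, it becomes
\begin{equation}\label{example}
X'=Y,\qquad Y'=\pm(X+sY)+u,\qquad Z'=\pm sZ+\tfrac12Xu.
\end{equation}
For either sign this is an admissible family of depth $1$, to which we apply Theorem \ref{main}. The change of basis (\ref{basis}) acts only on the $(X,Y)$-plane and does not affect the limits below.

\medskip
$\bullet$ {\bf The side $\ep>0$.} Here $\fm$ is the $(X,Y)$-plane and $\fc$ is the $Z$-axis. At $s=0$ the bounded solution satisfies
$$(X+Y)(0)=-\int_0^\infty\rme^{-\tau}u\,d\tau,\qquad(X-Y)(0)=-\int_{-\infty}^0\rme^{\tau}u\,d\tau.$$
So $K_0$ is the square $\{X+Y\in-\Omega,\ X-Y\in-\Omega\}$, of area $(\nu-\rho)^2/2$. Further,
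$$W_u=\tfrac12Xu=\tfrac12(XY)'-\tfrac12(X^2+Y^2),\qquad|W_u|\le\tfrac12M^2,$$
and a constant input gives $W_u=-u^2/2$. Hence $\Gamma=[-M^2/2,0]$. With $G_s=s^{-1}$, the system $\Sigma^{(1)}$ is $\dot\zeta=\zeta+w$, $w\in\Gamma$, whose core is $[0,M^2/2]$. The images of $D_\ep$ under $(x,y,z)\mapsto(\ep x,\ep^{1/2}y,\ep^2z)$ therefore converge to the box $K_0\times[0,M^2/2]$, and
$$\vol(D_\ep)\sim\tfrac14(\nu-\rho)^2M^2\,\ep^{-7/2}\qquad(\ep\to0^+).$$

$\bullet$ {\bf The side $\ep<0$.} Up to the signs of $X$ and $Z$, the limit system of (\ref{example}) is now the controllable system of \cite[Example 4.2]{DR}. Here $\fm=0$, $W_u=(0,u,0)$, and $\rme^{tE}$ rotates the $(X,Y)$-plane. Thus $\Gamma$ is the disc in that plane of radius
$$R=\frac1{2\pi}\int_0^{2\pi}\max_{u\in\Omega}(u\cos t)\,dt=\frac{\nu-\rho}{\pi}.$$
The eigenvalues are $-s/2\pm i\sqrt{1-s^2/4}$ and $-s$. We can take $G_s=\operatorname{diag}(s^{-1},s^{-1},s^{-2})$. Then $\Sigma^{(1)}$ is the system on the Heisenberg group with derivation $\widehat A_0=-\frac12\operatorname{diag}(1,1,2)$ and control range $\Gamma$.

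If $\gamma$ is a bounded trajectory of $\Sigma^{(1)}$, then $\rme^{-t\widehat A_0}\gamma(t)$, $t\le0$, is a horizontal curve issuing from the origin with speed at most $R\rme^{t/2}$. Conversely, every such curve comes from a bounded trajectory, because $\rme^{t\widehat A_0}$ multiplies Carnot--Carath\'eodory distances by $\rme^{-t/2}$. So $K_1$ is the closed Carnot--Carath\'eodory ball of radius $2R$. It is the limit of the images of $D_\ep$ under $(x,y,z)\mapsto(|\ep|^{3/2}x,|\ep|y,|\ep|^{5/2}z)$. If $\kappa$ is the volume of the unit ball, then
$$\vol(D_\ep)\sim\kappa\Big(\frac{2(\nu-\rho)}{\pi}\Big)^4|\ep|^{-5}\qquad(\ep\to0^-).$$
\end{example}

\begin{example}{\it The maps $\Psi_\ep$ cannot always be affine.}

The family
$$\dot x=-x+u,\qquad\dot y=-\ep y+u,\qquad\dot z=-(1+\ep)z+\tfrac12(x-y)u$$
satisfies the LARC for $0\le\ep<1$. Here $\fc$ is the $y$-axis, and $(x,0,\zeta)*(0,y,0)=(x,y,\zeta-\frac12xy)$. Hence $q=1$ and
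$$\Psi_\ep(x,y,z)=\big(x,\ z+\tfrac12xy,\ \ep y\big).$$
By Theorem \ref{main}, the images of $D_\ep$ under $(X,Y,Z)=(x,\ep y,\ep z)$ converge to a compact piece of the surface $Z=-XY/2$ with nonempty relative interior. This piece lies in no plane, so the convex hull of $D_\ep$ has volume of order $\ep^{-2}$. The ratio of $\vol(D_\ep)$ to the volume of its convex hull therefore tends to zero. Since this ratio is an affine invariant, no affine images of $D_\ep$ converge, in the sense of Theorem \ref{main}, to a compact set of positive volume.
\end{example}

\begin{remark}
Analyticity cannot be weakened to smoothness in Theorem \ref{main}. Already on $\R$, the control set of $\dot x=-\rme^{-1/\ep}x+u$ has length $(\nu-\rho)\rme^{1/\ep}$.
\end{remark}

\end{document}
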